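\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\tr}{tr}
\let\hat\widehat

\title{\bf Distribution-Free Prediction Sets for Random Distributions:\\ Discrepancy Determines the Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-layer hierarchical model, each of $k$ subjects has its own distribution, drawn from an unknown law, and contributes $n$ observations. Conformal methods for this model predict further observations. We study prediction of the random effect itself, meaning a subject's entire distribution, in the uniform norm over a class of events. For every class of finite VC dimension, we determine how much larger a distribution-free prediction set must be than the set of an oracle who knows the law. With $L=\min\{n,\lceil\log k\rceil\}$, the minimax excess radius is $\disc(L)/\sqrt{nL}$ up to powers of $\log L$, where $\disc$ is the combinatorial discrepancy of the class. A method that pools signed measures attains this rate with finite sample coverage. The excess is $o(n^{-1/2})$ whenever $n$ and $k$ both grow. With unlimited subjects, $n$ random observations per subject identify the law of the random distribution at the quasi-Monte Carlo rate $\disc(n)/n$, up to logarithms. We also obtain bands for an observed subject that borrow strength and match the oracle to first order.
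\end{abstract}

\noindent{\it Keywords:} conformal prediction, random effects, combinatorial discrepancy, de Finetti measure, minimax rate.

\section{INTRODUCTION}

Let $P_1,P_2,\ldots$ be independent and identically distributed (iid) random distributions on a space $\cY$, with unknown law $\Pi$. For subject $j\le k$ we see $Y_{j1},\ldots,Y_{jn}$, which are iid from $P_j$. \cite{dunn} introduced distribution-free prediction for this model. Their sets cover one future observation with probability $1-\alpha$, averaged over subjects.

A parametric random effects model delivers more than this. It also predicts the random effect, and so describes how the individual subject will behave. Without a parametric model, the random effect is the distribution $P_j$. We therefore seek a set $C(\alpha)$ of distributions with
\begin{equation}\label{eq:valid}
\Pr\{P_{k+1}\in C(\alpha)\}\ge 1-\alpha\qquad\text{for every }\Pi .
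\end{equation}
We compare distributions over a class $\cA$ of events, using
$$\|P-Q\|=\sup_{A\in\cA}|P(A)-Q(A)|.$$
When $\cA$ consists of orthants, $C(\alpha)$ can be a band for the subject's multivariate CDF. When $\cA$ is a family of prediction regions, $C(\alpha)$ bounds the subject-specific coverage of all of them at once. Following the division in \cite{dunn}, we treat two versions of the problem.
\begin{enumerate}
\item Task 1: Predicting the distribution of a subject on whom we have no observations.
\item Task 2: Predicting the distribution of a subject on whom we have $n$ observations.
\end{enumerate}

Conformal prediction does not apply directly, because no $P_j$ is ever observed. One can estimate each $P_j$, calibrate across subjects, and add a margin for the estimation error. This two-stage approach is the analogue of the double conformal method of \cite{dunn}. Its margin has order $n^{-1/2}$ however many subjects there are.

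We show that $n^{-1/2}$ is not the optimal rate for any class $\cA$, and we find the rate that is. Let $R(n,k)$ be the smallest excess radius over an oracle that can be guaranteed under \eqref{eq:valid}, for all laws $\Pi$ and all Lipschitz nonconformity scores. Section~\ref{sec:background} gives the precise definition. For every class of finite VC dimension,
\begin{equation}\label{eq:main}
\frac{c}{\log(2L)}\,\frac{\disc(L)}{\sqrt{nL}}\ \le\ R(n,k)\ \le\ C\log^{5/2}(2L)\,\frac{\disc(L)}{\sqrt{nL}},
\qquad L=\min\{n,\lceil\log k\rceil\}.
\end{equation}
Here $\disc(m)$ measures how evenly $m$ points can be two-colored with respect to $\cA$. The bounds hold for all $n$ and all $k$ above a constant. They assume nothing about $\Pi$, and the $P_j$ need not have densities or a common dominating measure.

For halfspaces in $\real^d$, the rate is $n^{-1/2}(\log k)^{-1/(2d)}$ until it reaches $n^{-1/2-1/(2d)}$, where it stops improving. The second expression is also the error with which $n$ carefully \emph{placed} points can approximate a known distribution. Thus, for learning about a large population, $n$ random observations per subject are about as good as $n$ placed ones.

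\subsection{Related Work}

\cite{dunn} close with two questions: how efficient hierarchical prediction sets can be relative to an oracle, and how to borrow strength for an observed subject in the supervised case. They pose these for sets that cover one observation. We address the counterparts for the subject's distribution. \cite{lee} prove finite sample validity for a corrected form of CDF pooling, and they use repeated measurements to control the second moment of the conditional miscoverage. \cite{duchi} cover a prescribed fraction of a new group's observations. Prediction within an observed group is studied by \cite{bersson}, \cite{dobriban}, and \cite{mallick}. In these papers the object covered is observable.

The closest earlier rates concern a single event, so that each subject is a coin. \cite{tian} and \cite{vinayak} show that the law of the coin's bias can be estimated in Wasserstein distance at the optimal rate $\max\{1/n,(n\log k)^{-1/2}\}$, for $n$ up to a small power of $k$. This agrees with \eqref{eq:main} when $\disc\equiv1$. \cite{li} learn arbitrary mixtures on a finite alphabet that lie in a low-dimensional subspace, using a number of subjects exponential in that dimension. We know of no earlier characterization for general classes of events, and of no earlier link between this problem and discrepancy.

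Our proofs borrow several ideas. Smoothing with the square of a band-limited function is classical in approximation theory \citep{yudin}. Recovering many means together from the phases of a Fourier transform is the idea behind quantum gradient and mean estimation \citep{jordan,cornelissen}, although our method uses only ordinary samples. Factorizing an incidence matrix, and bounding the factors by determinants, comes from differential privacy and discrepancy theory \citep{ntz,mnt}. The lower bounds combine moment matching, as in \cite{vinayak}, with the comparison of packing numbers to linear dimension \citep{lorentz}. Two ingredients are specific to this paper. One is a signed estimator whose total variation does not depend on the dimension. The other is a factorization learned from each subject's own data.

\subsection{Paper Outline}

Section~\ref{sec:background} defines the excess radius and collects facts about discrepancy. Section~\ref{sec:new} treats Task~1, with methods followed by lower bounds. Section~\ref{sec:ident} lets the number of subjects be unlimited. Section~\ref{sec:obs} treats Task~2. Section~\ref{sec:examples} gives unsupervised and supervised examples, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~A has the proofs.

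\section{BACKGROUND ON SCORES AND DISCREPANCY}\label{sec:background}

Throughout, $\cA$ is a countable class of measurable subsets of $\cY$ that contains a set other than $\emptyset$ and $\cY$. Unless we say otherwise, its VC dimension is at most a finite $V\ge1$. Countability only avoids measurability questions. In our examples, sets with rational parameters give the same norm as the full class. We view a distribution as an element of $\ell^\infty(\cA)$, equipped with the $\sigma$-field generated by the coordinates. The symbol $C_V$ denotes a constant that depends only on $V$.

{\bf Scores and the Oracle.} We allow an observed subject-level covariate $W_j$. The pairs $(W_j,P_j)$ are iid from $\Pi$, and given these pairs the $Y_{ji}$ are independent draws from $P_j$. A \emph{score} is a measurable real function $s(w,Q)$, with $Q\in\ell^\infty(\cA)$, such that
$$|s(w,Q)-s(w,Q')|\le\|Q-Q'\|.$$
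A threshold $\hat T$, computed from subjects $1,\ldots,k$ and possibly randomized, gives the set
$$C(\alpha)=\{Q: s(W_{k+1},Q)\le \hat T\}.$$
We call $\hat T$ \emph{valid} if \eqref{eq:valid} holds. The score $\|Q-Q_0(w)\|$ gives a band around a center $Q_0(w)$. The distance from $Q$ to a working model, such as a parametric family or a list of latent classes, gives a neighborhood of that model. The score may be fitted on separate subjects.

An oracle who knows $\Pi$ would use the threshold $q(1-\alpha)$, where
$$G(t)=\Pi\{s(W,P)\le t\},\qquad q(u)=\inf\{t:G(t)\ge u\}.$$
We place no regularity condition on $G$, so we allow a small slack in the level. Fix $0<\alpha\le1/2$ and $0<\delta\le\alpha/16$. A threshold has \emph{excess radius} at most $r$ if
$$\Pr\{\hat T\le q(1-\alpha+\delta)+r\}\ge1-\delta\qquad\text{for every }\Pi .$$
We define $R(n,k)$ as the infimum of those $r$ for which every score admits a valid threshold with excess radius at most $r$.

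{\bf Discrepancy.} The discrepancy function of $\cA$ is
$$\disc(m)=\max_{S\subseteq\cY,\ |S|\le m}\ \ \min_{\chi:S\to\{-1,1\}}\ \ \max_{A\in\cA}\ \Big|\sum_{y\in S\cap A}\chi(y)\Big|.$$
Our proofs use the closely related determinant function
$$D(m)=\max\Big\{\big|\det\big(1_{A_i}(y_j)\big)_{i,j\le r}\big|^{1/r}:\ 1\le r\le m,\ A_i\in\cA,\ y_j\in\cY\Big\}\ \ge1 .$$
The following facts are known.

\begin{thm}\label{thm:known}
For every $m\ge1$, we have $D(m)/2\le\disc(m)\le C_V D(m)\log(2m)$. If $d>1$ and $\cA$ has $O(m^d)$ traces on any $m$ points, then $\disc(m)=O(m^{1/2-1/(2d)})$.
\end{thm}

The first inequality is from \cite{lsv}. For the second, \cite{jiang} show that the discrepancy of an $N\times m$ matrix is $O(\sqrt{\log N\log m})$ times its determinant bound, and Sauer's lemma gives $N\le(m+1)^V$. The last statement is from \cite{matousek}. Taking $d=V+1$ in it gives
\begin{equation}\label{eq:beta}
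D(m)\le C_V\,m^{1/2-\beta},\qquad \beta=1/(2V+2).
\end{equation}

\section{PREDICTION OF A NEW DISTRIBUTION}\label{sec:new}

We construct thresholds first and then show that the rate of Method~1 cannot be improved. If the group sizes differ, the methods apply with $n=\min_j n_j$.

\subsection{Method 0: Pooling Empirical Measures}

Let $\hat P_j$ be the empirical measure of subject $j$. With probability at least $1-\eta$, it lies within $C_V\sqrt{\log(e/\eta)/n}$ of $P_j$. So we can take a slightly conservative quantile of the values $s(W_j,\hat P_j)$ and add this margin. No estimator of $P_j$ has a better worst-case rate than $\hat P_j$. To improve the margin, we must give up estimating the individual distributions.

\subsection{Method 1: Pooling Signed Measures}

Method~0 represents subject $j$ by a point mass at $\hat P_j$. We represent the subject instead by a \emph{signed} measure on the space of distributions. A single such measure is very noisy. Its expectation, however, is concentrated much closer to $P_j$ than $n^{-1/2}$, and averaging over subjects removes the noise.

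\begin{thm}\label{thm:signed}
Let $1\le L\le n$ be an integer, let $0<\eta\le1/2$, and set
\begin{equation}\label{eq:eps}
\epsilon=C_V\,\frac{D(L)\log^{5/2}(eL/\eta)}{\sqrt{nL}} .
\end{equation}
There is a signed measure $\nu$ on $\ell^\infty(\cA)$, computed from $Y_1,\ldots,Y_n$, with two properties.
\begin{enumerate}
\item[(a)] Its total variation norm is always at most $e^{L/5}$.
\item[(b)] For every $P$, there is a probability measure $\rho_P$ carried by $\{Q:\|Q-P\|\le\epsilon\}$ such that, when the $Y_i$ are iid from $P$, $|\E\nu(S)-\rho_P(S)|\le\eta$ for all measurable $S$.
\end{enumerate}
\end{thm}

The construction has two parts. The first uses some of the observations to find a feature map $b:\cY\to\real^d$ of norm at most one, so that $P$ is nearly determined by the mean $\mu$ of $b(Y)$. Discrepancy enters here. It bounds how much an error in $\mu$ is magnified when we pass back to $P$.

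The second part estimates a very narrow Gaussian density centered at $\mu$. Let $\varphi$ be the square root of the centered density. The plug-in method would translate $\varphi$ a little for each observation. We replace each translation by its first-order Taylor approximation, which removes nearly all the bias. Multiplying two independent estimates of $\varphi(\cdot-\mu)$ gives a signed density. Plancherel's identity bounds its total variation, whatever the dimension $d$.

Now let $\nu_j$ be the measure computed from subject $j$. We pool the resulting signed CDFs of the score:
$$\bar F(t)=\frac1k\sum_{j=1}^k\nu_j\{Q:s(W_j,Q)\le t\},\qquad
\zeta=\frac{e^{L/5}\big(3+\sqrt{2\log(1/\eta)}\big)}{\sqrt k}.$$
With the convention $\inf\emptyset=\infty$, the threshold is
$$\hat T^{\rm sgn}=\epsilon+\inf\{t:\bar F(t)\ge1-\alpha+2\eta+\zeta\}.$$

\begin{thm}\label{thm:pool}
Let $0<\eta\le\alpha$. For every score and every $k\ge1$, the threshold $\hat T^{\rm sgn}$ is valid. If $3\eta+2\zeta<\alpha$, then for every $\Pi$, with probability at least $1-\eta$,
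$$\hat T^{\rm sgn}\le q(1-\alpha+3\eta+2\zeta)+2\epsilon .$$
\end{thm}

Raising $L$ decreases the margin relative to $n^{-1/2}$ but increases $\zeta$. For $L\le\lceil\log k\rceil$ and fixed $\eta$, we have $\zeta=O(k^{-3/10})$.

\subsection{Lower Bounds}

From here to the end of Section~\ref{sec:new}, $k\ge2$ and $L=\min\{n,\lceil\log k\rceil\}$. The lower bounds need no covariates. The first applies to all prediction sets, including those that do not come from a score.

\begin{thm}\label{thm:lower}
Let $\epsilon_0=D(L)/(112\sqrt{nL})$. There are finitely supported laws $\Pi_0$ and $\Pi_1$ whose supports are more than $\epsilon_0$ apart, and under which the laws of the full data differ by at most $1/k$ in total variation. The two laws of the data are equal if $L=n$.

Consequently, let $C(\alpha)$ be any set that satisfies \eqref{eq:valid}. Under $\Pi_0$, with probability at least $1-\alpha-1/k$, it contains a distribution at distance more than $\epsilon_0$ from the support of $\Pi_0$.
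\end{thm}

A large determinant is a large volume, so it leaves room for many well separated distributions. The data reveal only moments of order $O(L)$. When the separated distributions outnumber these moments, two mixtures of them must look alike.

The hard case in Theorem~\ref{thm:lower} is a latent class model. The factor $(nL)^{-1/2}$ is already unavoidable for an ordinary band, by a one-dimensional moment matching argument.

\begin{thm}\label{thm:band}
Let $s(Q)=\|Q-P_*\|$, where $P_*$ is a distribution with $P_*(A)=1/2$ for some $A\in\cA$. There is a law $\Pi$ under which every valid threshold satisfies
$$\Pr\Big\{\hat T>q(1-\alpha+\alpha/16)+\frac{1}{256\sqrt{nL}}\Big\}\ge\frac1{17}-\frac1k .$$
\end{thm}

\subsection{The Optimal Excess Radius}

The upper and lower bounds combine to give our main result.

\begin{thm}\label{thm:main}
There is a $k_0$, depending only on $\alpha$ and $\delta$, such that for all $n\ge1$ and $k\ge k_0$,
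$$\frac{D(L)}{112\sqrt{nL}}\ \le\ R(n,k)\ \le\ C_V\,\frac{D(L)\log^{5/2}(eL/\delta)}{\sqrt{nL}} .$$
In particular, \eqref{eq:main} holds with constants that depend only on $V$ and $\delta$.
\end{thm}

By \eqref{eq:beta}, $\sqrt n\,R(n,k)\to0$ as $\min\{n,k\}\to\infty$, even if $k$ grows far more slowly than $n$. By the lower bound, this cannot happen with $k$ fixed.

\section{PREDICTION WITH UNLIMITED SUBJECTS}\label{sec:ident}

With unlimited subjects we learn the law $\int P^n\,d\Pi(P)$ of one subject's observations, and nothing more. The uniqueness part of de Finetti's theorem says that these laws, for all $n$ together, determine $\Pi$. To measure what a single $n$ determines, drop the covariates and define
$$\omega(n)=\sup\Big\{\Big|\int s\,d\Pi-\int s\,d\Pi'\Big|:\ s\text{ is a score},\ \int P^n d\Pi(P)=\int P^n d\Pi'(P)\Big\}.$$
This is the largest Kantorovich distance, in its dual form, between two laws that no number of subjects can distinguish. Empirical process theory gives $\omega(n)\le C_V/\sqrt n$.

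\begin{thm}\label{thm:ident}
If $\cA$ has VC dimension at most $V$, then for all $n\ge1$,
$$\frac{D(n)}{112\,n}\ \le\ \omega(n)\ \le\ C_V\,\frac{D(n)\log^{5/2}(2n)}{n}.$$
Moreover, for every score $s$, there is an estimator of $s(P)$ from $n$ observations whose absolute bias is at most the right-hand side for all $P$. If $\cA$ has infinite VC dimension, then $\omega(n)\ge1/(112e)$ for all $n$.
\end{thm}

So there are only two possibilities. Either $\omega(n)$ stays bounded away from zero, or it decays polynomially faster than $n^{-1/2}$. The VC dimension decides which case holds, and in the second case the discrepancy decides the rate. The ratio $\disc(n)/n$ is familiar from the construction of $n$-point approximations to a known distribution \citep{mww}.

\section{PREDICTION FOR AN OBSERVED SUBJECT}\label{sec:obs}

In Task~2, the subject of interest, whom we label $k+1$, also has $n$ observations. The usual confidence band from those observations has radius of order $n^{-1/2}$, however similar the subjects are. A band around a shrinkage estimator can be much narrower, but its correct radius depends on $\Pi$. Method~1 learns that radius from a vanishing fraction of the data.

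With $\beta$ as in \eqref{eq:beta}, set
$$L=\min\{\lceil\sqrt n\rceil,\lceil\log k\rceil\},\qquad n'=\lceil nL^{-\beta}\rceil,\qquad\eta=1/L .$$
Let $W_j$ consist of the first $n-n'$ observations on subject $j$. Let $Q_0(W_j)$ be any estimator of $P_j$. For instance, it can be the posterior mean under a working mixed model fitted on separate subjects. We apply Method~1 to the last $n'$ observations on subjects $1,\ldots,k$, with the score $\|Q-Q_0(w)\|$. This gives the band
$$C^{\rm obs}(\alpha)=\{Q:\|Q-Q_0(W_{k+1})\|\le\hat T^{\rm sgn}\}.$$

\begin{thm}\label{thm:obs}
Suppose $\min\{n,k\}$ is large enough that $\eta\le\alpha$ and $L\le n'<n$. Then $C^{\rm obs}(\alpha)$ satisfies \eqref{eq:valid}, whether or not the working model is correct. As $\min\{n,k\}\to\infty$, we have $n'/n\to0$, and with probability at least $1-1/L$,
$$\hat T^{\rm sgn}\le q(1-\alpha+o(1))+o(n^{-1/2}).$$
Both remainder terms are uniform over $\Pi$ and $Q_0$.
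\end{thm}

Here the oracle uses the same center $Q_0$. Coverage averages over the draw of the subject, as it does in the definition of Task~2 in \cite{dunn}.

\section{EXAMPLES}\label{sec:examples}

Table~\ref{tab:rates} combines Theorems~\ref{thm:main} and~\ref{thm:ident} with known discrepancy bounds. The bound for boxes is from \cite{nikolov}. For halfspaces, the lower bound is from \cite{alexander} and the upper bound is from \cite{matousek}.

\begin{table}[ht]
\centering
\caption{Rates for fixed $d\ge2$, with $L=\min\{n,\lceil\log k\rceil\}$. Powers of $\log L$ are omitted from $R(n,k)$, and powers of $\log n$ from $\omega(n)$.}
\label{tab:rates}
\small
\begin{tabular}{llll}
\hline\hline
Class & $\disc(m)$ & $R(n,k)$ & $\omega(n)$\\ \hline
Half-lines in $\real$ & $1$ & $n^{-1/2}L^{-1/2}$ & $n^{-1}$\\
Orthants or boxes in $\real^d$ & $O(\log^{d-1/2}m)$ & $n^{-1/2}L^{-1/2}$ & $n^{-1}$\\
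Halfspaces in $\real^d$ & $\Theta(m^{1/2-1/(2d)})$ & $n^{-1/2}L^{-1/(2d)}$ & $n^{-1/2-1/(2d)}$\\
VC dimension $V\ge2$ & $O(m^{1/2-1/(2V)})$ & $\le n^{-1/2}L^{-1/(2V)}$ & $\le n^{-1/2-1/(2V)}$\\ \hline
\end{tabular}
\end{table}

{\bf The Unsupervised Case.} For orthants, the band score gives a prediction band for a subject's joint CDF. The exponents do not depend on the dimension. By Theorem~\ref{thm:band}, Method~1 is optimal up to powers of $\log L$ for this particular score, around any center with a continuous CDF.

{\bf The Supervised Case.} Suppose each observation is a pair $(X,Y)\in\real^{p+1}$, and let $\cA$ be the halfspaces. A linear prediction region $\{|y-\theta_0-\theta^\top x|\le t\}$ is the difference of two nested halfspaces. Hence one set $C(\alpha)$ bounds the subject-specific coverage of every such region, and the region may be chosen afterwards in any way. The optimal excess radius is $n^{-1/2}L^{-1/(2p+2)}$ up to powers of $\log L$. Theorem~\ref{thm:obs} lets these bounds borrow strength for an observed subject.

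Orthants in $\real^{d+1}$ and halfspaces in $\real^d$ have the same VC dimension, so Method~0 assigns them the same margin. Their optimal rates differ by a power of $L$.

\section{CONCLUSION}\label{sec:conclusion}

We have characterized, for every VC class, the cost of predicting a subject's distribution with no model for the population. The cost is set by combinatorial discrepancy, and pooling signed measures attains it. Additional subjects help through $\log k$ until $\log k$ reaches $n$.

The results have three limitations. First, the upper and lower bounds differ by powers of $\log L$, which is at most of order $\log\log k$. Second, $R(n,k)$ is a worst case over scores. For a single band we have matching bounds when the discrepancy is polylogarithmic, but a band over halfspaces may admit a faster rate. Third, Method~1 establishes what is statistically possible and is not yet a practical procedure. Its constants are large, and it involves high-dimensional integrals.

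An efficient version would be useful. It would also be interesting to know whether Theorem~\ref{thm:ident} extends, with discrepancy in place of $D$, to arbitrary bounded classes of functions.

\section*{APPENDIX A: MATHEMATICAL DETAILS}

We write $Pf=\int f\,dP$, and $|\cdot|$ denotes the Euclidean norm of a vector. Constants $C$ depend only on $V$ and may change from line to line. Besides Sauer's lemma and the inequalities of Chernoff, Bernstein, and McDiarmid, we use the following results.
\begin{enumerate}
\item[(F1)] Any $N$ sets of $\cA$ divide $\cY$ into at most $(N+1)^{2^{V+1}}$ atoms. This is Sauer's lemma for the dual class, whose VC dimension is less than $2^{V+1}$ \citep{assouad}.
\item[(F2)] Let a countable class have VC dimension at most $V'\ge1$, and let $p,\xi,\theta\in(0,1/2]$. Let $\hat P$ be the empirical measure of $m$ iid draws from $P$, where $m\xi^2p\ge c_*\{V'\log(1/p)+\log(1/\theta)\}$ and $c_*$ is an absolute constant. Then, with probability at least $1-\theta$, every $S$ in the class satisfies $|\hat P(S)-P(S)|\le\xi\max\{P(S),p\}$ \citep{lls,harpeled}.
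\item[(F3)] The empirical CDF $F_k$ of $k$ iid draws from $F$ satisfies $\Pr\{\sup_t|F_k(t)-F(t)|>x\}\le2e^{-2kx^2}$ \citep{massart}. Hence $\E\sup_t|F_k(t)-F(t)|\le\sqrt{\pi/(2k)}$.
\end{enumerate}

We begin with \textbf{Theorem~\ref{thm:signed}}, which rests on two lemmas. The first factorizes a finite subclass approximately. Its bounds hold at every point $y$, but only on average over the sets.

\begin{lem}\label{lem:factor}
Let $\cB\subseteq\cA$ have $N\ge1$ elements, and let $\gamma\ge4D(L)(1+\log N)$. There are vectors $a_A\in\real^N$ for $A\in\cB$, and a map $b:\cY\to\real^N$ that is constant on the atoms of $\cB$, with the following property. If $e_A(y)=1_A(y)-\ip{a_A}{b(y)}$, then for every $y$,
$$|b(y)|\le1,\qquad\frac1N\sum_{A\in\cB}|a_A|^2\le\gamma^2,\qquad\frac1N\sum_{A\in\cB}e_A(y)^2\le\frac{\gamma^2}{L}.$$
\end{lem}

\begin{proof}
Put $D=D(L)$, $\lambda=\gamma^2/L$, and $x(y)=N^{-1/2}(1_A(y))_{A\in\cB}$. The map $x$ takes finitely many values $x_1,x_2,\ldots$. We first find a positive semidefinite matrix $S$ with
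\begin{equation}\label{eq:ellipsoid}
\tr S\le\gamma^2,\qquad x_i^\top(S+\lambda I)^{-1}x_i\le1\quad\text{for all }i .
\end{equation}
For a probability vector $p$, let $\Sigma=\sum_ip_ix_ix_i^\top$. The function $\tr\{(S+\lambda I)^{-1}\Sigma\}$ is linear in $p$. It is convex and continuous in $S$ on the compact convex set $\{S\succeq0:\tr S\le\gamma^2\}$. By the minimax theorem, it suffices to make it at most $1$ for each $p$ separately.

Let $\kappa_1^2\ge\cdots\ge\kappa_N^2$ be the eigenvalues of $\Sigma$, with $\kappa_t\ge0$. Their $r$th elementary symmetric polynomial $E_r$ is the sum of the principal minors of $\Sigma$ of order $r$. For $r\le\min\{L,N\}$, the Cauchy--Binet formula and the definition of $D$ give
$$E_r\le\binom Nr N^{-r}D^{2r}\sum_{i_1<\cdots<i_r}p_{i_1}\cdots p_{i_r}\le\frac{D^{2r}}{(r!)^2}\le\Big(\frac{eD}r\Big)^{2r}.$$
For $r\le t\le N$ we also have $E_r\ge\binom tr\kappa_t^{2r}\ge(t/r)^r\kappa_t^{2r}$. Taking $r=\min\{t,L\}$ shows that $\kappa_t^2\le e^2D^2/(t\min\{t,L\})$. Therefore
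$$H:=\sum_{t\le L}\kappa_t\le eD(1+\log N),\qquad L\sum_{t>L}\kappa_t^2\le e^2D^2(1+\log N),$$
where both sums are restricted to $t\le N$. If $H=0$, then $\Sigma=0$ and any $S$ works. Otherwise, let $S$ have the eigenvectors of $\Sigma$, with eigenvalues $\gamma^2\kappa_t/H$ for $t\le L$ and zero for $t>L$. Then $\tr S=\gamma^2$ and
$$\tr\{(S+\lambda I)^{-1}\Sigma\}\le\frac{H^2+L\sum_{t>L}\kappa_t^2}{\gamma^2}\le\frac{2e^2}{16}<1 .$$
This proves \eqref{eq:ellipsoid}.

For $S$ as in \eqref{eq:ellipsoid}, let $b=S^{1/2}(S+\lambda I)^{-1}x$, and let $a_A$ be $\sqrt N$ times row $A$ of $S^{1/2}$. The average of $|a_A|^2$ is $\tr S$. The average of $e_A^2$ is $|x-S^{1/2}b|^2$. Since $x-S^{1/2}b=\lambda(S+\lambda I)^{-1}x$, we have
$$|b|^2+\lambda^{-1}|x-S^{1/2}b|^2=x^\top(S+\lambda I)^{-1}x\le1 ,$$
which gives the other two bounds.
\end{proof}

The second lemma imitates, in expectation, a Gaussian measurement of the mean of a bounded vector. None of its bounds involves the dimension.

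\begin{lem}\label{lem:gauss}
Let $b:\cY\to\real^d$ be measurable, take at most $N$ values, and satisfy $|b|\le1$. Let $0<\theta\le1/2$, let $m\ge5\log(1/\theta)$ be an integer, and let $0<K\le m$. Set
$$\sigma^2=\frac{16\log(2N/\theta)}{mK}.$$
From $2m$ iid observations we can compute a real function $\psi$ on $\real^d$ such that $\|\psi\|_1\le e^K$ always. For every $P$, the function $\E\psi$ is within $6\theta$ in $L^1$ of the $N(Pb,\sigma^2I)$ density.
\end{lem}

\begin{proof}
Let $\varphi$ be the square root of the $N(0,\sigma^2I)$ density, and let
$\hat\varphi(u)=(2\pi)^{-d/2}\int\varphi(x)e^{-\mathrm i\ip ux}dx$.
Then $\hat\varphi$ is the square root of the $N(0,I/(4\sigma^2))$ density. Put $\lambda=m/4$, $\tau=\sqrt{mK}/4\le\lambda$, and
$$U=\{u:|\ip u{b(y)}|\le\tau\text{ for all }y\}.$$
A union bound over the values of $b$ gives
\begin{equation}\label{eq:tail}
\int_{U^c}\hat\varphi^2\le2Ne^{-2\sigma^2\tau^2}\le\theta^2 .
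\end{equation}
From the first $m$ observations, define
$$H(u)=\sum_{j=0}^m\frac{e^{-\lambda}\lambda^j}{j!}\prod_{l=1}^j\Big(1-\frac{\mathrm i\ip u{b(Y_l)}}\lambda\Big),\qquad
f(x)=(2\pi)^{-d/2}\int_UH(u)\hat\varphi(u)e^{\mathrm i\ip ux}du .$$
The function $f$ is real, because $U=-U$ and $H(-u)=\overline{H(u)}$. On $U$, each factor in the product has squared modulus at most $1+K/m$. Thus $|H|\le e^{K/2}$ on $U$, and Plancherel's identity gives $\|f\|_2\le e^{K/2}$. Define $\tilde f$ in the same way from the other $m$ observations, and let $\psi=f\tilde f$. By Cauchy--Schwarz, $\|\psi\|_1\le e^K$. By independence, $\E\psi=(\E f)^2$.

Let $\mu=Pb$. Then $\E H(u)=e^{-\lambda}\sum_{j\le m}(\lambda-\mathrm i\ip u\mu)^j/j!$, and the complete series equals $e^{-\mathrm i\ip u\mu}$. For $u\in U$ we have $|\ip u\mu|\le\lambda$, so
$$\big|\E H(u)-e^{-\mathrm i\ip u\mu}\big|\le e^{-\lambda}\sum_{j>m}\frac{(\sqrt2\lambda)^j}{j!}\le2^{-m}e^{(2\sqrt2-1)\lambda}\le e^{-m/5}\le\theta .$$
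The Fourier transform of $\varphi(\cdot-\mu)$ is $e^{-\mathrm i\ip u\mu}\hat\varphi(u)$. The last display, \eqref{eq:tail}, and Plancherel's identity therefore give $\|\E f-\varphi(\cdot-\mu)\|_2\le2\theta$. Applying Cauchy--Schwarz again,
$$\|(\E f)^2-\varphi(\cdot-\mu)^2\|_1\le2\theta(2+2\theta)\le6\theta .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Let $\Lambda=\log(eL/\eta)$ and $\theta=\eta/11$. Let $C_0$ be a sufficiently large constant depending on $V$.

If $L<C_0\Lambda$, let $\nu$ be the point mass at the empirical measure $\hat P$. By (F2) with $p=1/2$, with probability at least $1-\eta$ we have $\|\hat P-P\|\le C\sqrt{\Lambda/n}\le C\Lambda/\sqrt{nL}\le\epsilon$. Take $\rho_P$ to be the law of $\hat P$, with the mass outside the ball moved to $P$.

Now suppose $L\ge C_0\Lambda$. Split the observations into five blocks of size $m=\lfloor n/5\rfloor$, and put $K=\lfloor L/5\rfloor\le m$. The proof has four steps.

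\textit{Step 1: Reduction to finitely many sets.} Fix an enumeration of $\cA$. Let $\pi A$ be the first set that agrees with $A$ on the first $K$ observations of block~1, and let $\cA_0=\{\pi A:A\in\cA\}$. By Sauer's lemma, $|\cA_0|\le(K+1)^V\le L^V$.

The class of differences $\{A\setminus A'\}$ has VC dimension at most $C$. Take $p=C_1\Lambda/L$, where $C_1\ge1$ is a constant large enough for (F2) to apply to this class with $K$ observations and $\xi=1/2$. We have $p\le1/2$ once $C_0\ge2C_1$. The sets $A\setminus\pi A$ and $\pi A\setminus A$ contain none of the $K$ observations. So, with probability at least $1-\theta$, they all have $P$-measure at most $p$.

Let $\hat P_3$ be the empirical measure of block~3. Fact (F2) also applies to this block, with the same $p$ and with $\xi=\frac12\sqrt{K/m}$. Hence, with probability at least $1-2\theta$,
\begin{equation}\label{eq:net}
\sup_{A\in\cA}\big|(\hat P_3-P)(1_A-1_{\pi A})\big|\le p\sqrt{K/m}\le\frac{C\Lambda}{\sqrt{nL}} .
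\end{equation}

\textit{Step 2: Learning a factorization.} Put
$$\gamma=4D(L)(1+V\log L)\le CD(L)\Lambda,\qquad J=\lfloor V\log_2L\rfloor+1\le C\Lambda .$$
Divide block~2 into $J$ parts of size $m'=\lfloor m/J\rfloor\ge L/(C\Lambda)$, with empirical measures $\hat P_{2,1},\ldots,\hat P_{2,J}$. Start from $\cB_1=\cA_0$. In round $r$, apply Lemma~\ref{lem:factor} to $\cB_r$ to obtain $a_A^r$, $b^r$, and $e_A^r$. We fix one output of that lemma in advance for each finite subclass. There are countably many such subclasses, so all choices are measurable. \emph{Retire} each $A\in\cB_r$ for which
$$|a_A^r|^2+L\,\hat P_{2,r}\{(e_A^r)^2\}\le4\gamma^2 ,$$
and let $\cB_{r+1}$ hold the remaining sets. If $\cB_r$ is empty, take $b^r=0$.

For any values of the observations, the left-hand side averages to at most $2\gamma^2$ over $\cB_r$. Thus each round retires at least half of the remaining sets. Since $2^J>L^V$, every set in $\cA_0$ is retired by round $J$.

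Condition on block~1 and on the rounds before $r$. If $A\in\cB_r$ has $|a_A^r|\le2\gamma$, then $|e_A^r|\le3\gamma$. With $v=P\{(e_A^r)^2\}$, the multiplicative Chernoff bound gives
$$\Pr\big[\hat P_{2,r}\{(e_A^r)^2\}<v/2\big]\le\exp\{-m'v/(72\gamma^2)\}.$$
Write $e_A$ for the residual $e_A^r$ from the round in which $A$ is retired. A union bound over sets and rounds shows that, with probability at least $1-\theta$,
\begin{equation}\label{eq:resid}
\max_{A\in\cA_0}P(e_A^2)\le\max\Big\{\frac{8\gamma^2}L,\ \frac{72\gamma^2\log(JL^V/\theta)}{m'}\Big\}\le\frac{C\gamma^2\Lambda^2}{L}.
\end{equation}

Concatenate the features as $b=J^{-1/2}(b^1,\ldots,b^J)$. For $A\in\cA_0$ retired in round $r$, let $a_A$ equal $\sqrt J\,a_A^r$ in position $r$ and zero elsewhere. For general $A\in\cA$, let $a_A=a_{\pi A}$. Then
$$|b|\le1,\qquad|a_A|\le2\gamma\sqrt J,\qquad1_A-\ip{a_A}b=(1_A-1_{\pi A})+e_{\pi A}.$$
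The map $b$ is constant on the atoms of $\cA_0$, so by (F1) it takes at most $e^{C\Lambda}$ values.

\textit{Step 3: Estimating the remainder.} Define $z(A)=\hat P_3(1_A-\ip{a_A}b)$. Condition on blocks 1 and~2, and suppose \eqref{eq:resid} holds. Bernstein's inequality and a union bound give, with probability at least $1-\theta$,
$$\max_{A\in\cA_0}|(\hat P_3-P)e_A|\le C\Big(\frac{\gamma\Lambda}{\sqrt L}\sqrt{\frac\Lambda n}+\frac{\gamma\Lambda}n\Big)\le\frac{C\gamma\Lambda^{3/2}}{\sqrt{nL}},$$
where we used $L\le n$. Now $z(A)+\ip{a_A}{Pb}-P(A)=(\hat P_3-P)(1_A-\ip{a_A}b)$. Together with \eqref{eq:net}, this shows that with probability at least $1-4\theta$,
\begin{equation}\label{eq:reduce}
\sup_{A\in\cA}\big|z(A)+\ip{a_A}{Pb}-P(A)\big|\le\frac{C\gamma\Lambda^{3/2}}{\sqrt{nL}} .
\end{equation}

\textit{Step 4: The signed measure.} Given blocks 1--3, apply Lemma~\ref{lem:gauss} to $b$ using blocks 4 and~5. Its condition on $m$ holds because $m\ge C_0\Lambda/10$, and it has $\sigma^2\le C\Lambda/(nL)$. Let $\nu$ be the image of the signed measure $\psi(x)\,dx$ under the map
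$$x\mapsto Q_x,\qquad Q_x(A)=z(A)+\ip{a_A}x .$$
Its total variation norm is at most $e^K\le e^{L/5}$, which is (a).

Let $Z$ be a standard Gaussian vector given the data, and let $\rho'$ be the unconditional law of $Q_{Pb+\sigma Z}$. Averaging Lemma~\ref{lem:gauss} over blocks 1--3 gives $|\E\nu(S)-\rho'(S)|\le6\theta$ for every measurable $S$. There are at most $L^V$ distinct vectors $a_A$. So, with probability at least $1-\theta$,
$$\sup_A|\ip{a_A}{\sigma Z}|\le2\gamma\sqrt J\,\sigma\sqrt{2\log(2L^V/\theta)}\le\frac{C\gamma\Lambda^{3/2}}{\sqrt{nL}} .$$
By \eqref{eq:reduce} and $\gamma\le CD(L)\Lambda$, the measure $\rho'$ puts mass at most $5\theta$ outside $\{Q:\|Q-P\|\le\epsilon\}$. Move that mass to $P$ to obtain $\rho_P$. The total error is at most $11\theta=\eta$, which is (b).
\end{proof}

We turn to \textbf{Theorem~\ref{thm:pool}}. Here $G$ is the CDF of $s(W,P)$, and $\bar F$ is the average of the $k$ signed CDFs.

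\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Since $s$ is Lipschitz, $\rho_P\{Q:s(w,Q)\le t\}$ equals $1$ when $s(w,P)\le t-\epsilon$, and it equals $0$ when $s(w,P)>t+\epsilon$. Applying Theorem~\ref{thm:signed}(b) conditionally on $(W_j,P_j)$ gives
\begin{equation}\label{eq:sandwich}
G(t-\epsilon)-\eta\le\E\bar F(t)\le G(t+\epsilon)+\eta\qquad\text{for all }t .
\end{equation}

Next we bound $\Delta=\sup_t|\bar F(t)-\E\bar F(t)|$. Let $B=e^{L/5}$. The signed CDF of subject $j$ can be written as $B(F_j^+-F_j^-)$, where $F_j^\pm$ are CDFs of random probability measures on $\real\cup\{\infty\}$. Given the data, draw one point independently from each $F_j^+$. These points are unconditionally iid, and the conditional expectation of their empirical CDF is $k^{-1}\sum_jF_j^+$. The same is true for $F_j^-$. Jensen's inequality and (F3) give
$$\E\Delta\le2B\sqrt{\pi/(2k)}\le3B/\sqrt k .$$
Replacing one subject changes $\Delta$ by at most $2B/k$. By McDiarmid's inequality, $\Pr\{\Delta\le\zeta\}\ge1-\eta$.

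Suppose $\Delta\le\zeta$, and let $\hat t=\hat T^{\rm sgn}-\epsilon$. The function $\bar F$ is right-continuous and vanishes at $-\infty$. So either $\hat t=\infty$, or $\hat t$ is finite and $\bar F(\hat t)\ge1-\alpha+2\eta+\zeta$. In the second case, \eqref{eq:sandwich} gives $G(\hat T^{\rm sgn})\ge1-\alpha+\eta$. This also holds in the first case, because $\eta\le\alpha$. The new subject is independent of the data, so the coverage is
$$\E G(\hat T^{\rm sgn})\ge(1-\eta)(1-\alpha+\eta)\ge1-\alpha .$$

Finally, let $t=q(1-\alpha+3\eta+2\zeta)+\epsilon$. When $\Delta\le\zeta$, \eqref{eq:sandwich} gives $\bar F(t)\ge1-\alpha+2\eta+\zeta$. Hence $\hat t\le t$, which is the stated bound.
\end{proof}

\textbf{Theorems~\ref{thm:lower} and~\ref{thm:band}} share a moment matching lemma. In the lemma and in both proofs, $L=\min\{n,\lceil\log k\rceil\}$ and $h=\sqrt{L/n}\le1$.

\begin{lem}\label{lem:moments}
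For $v$ in a compact subset of $\real^\ell$, let $P_v$ be a distribution with density $1+g_v$ relative to $P_*$. Suppose $g_v$ is linear in $v$ and $P_*(g_v^2)\le h^2/3$. Consider two laws for $v$ that give equal integrals to all polynomials of degree at most $4L$. The corresponding laws of the data differ by at most $1/k$ in total variation, and they are equal if $L=n$.
\end{lem}

\begin{proof}
The density of $P_v^n$ relative to $P_*^n$ is $\sum_{I\subseteq\{1,\ldots,n\}}\prod_{i\in I}g_v(y_i)$. Terms with $|I|\le4L$ have the same average under the two laws. If $L=n$, there are no other terms.

Otherwise $L\ge\log k$. Since $P_*g_v=0$, the terms are orthogonal in $L^2(P_*^n)$. The sum of the remaining terms therefore has squared norm at most
$$\sum_{j>4L}\binom nj\Big(\frac{h^2}3\Big)^j\le\sum_{j>4L}\Big(\frac{eL}{3j}\Big)^j\le\sum_{j>4L}4^{-j}\le4^{-4L}.$$
So the total variation distance is at most $4^{-2L}\le k^{-2}$ for one subject, and at most $1/k$ for $k$ subjects.
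\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $D=D(L)$.

\textit{Step 1: A large determinant.} We find $1\le\ell\le L$, points $y_0,\ldots,y_\ell$, and sets $A_1,\ldots,A_\ell$ such that the matrix $M_{ij}=1_{A_i}(y_j)-1_{A_i}(y_0)$, for $1\le i,j\le\ell$, has $|\det M|\ge(D/2)^\ell$.

If $D=1$, take $\ell=1$ and any set $A_1$ with points $y_1\in A_1$ and $y_0\notin A_1$. Otherwise, some incidence matrix of order $r$, with $2\le r\le L$, has absolute determinant $D^r$. Subtract its last column from the others, and expand along the last column, whose entries are $0$ or $1$. One of the minors of order $\ell=r-1$ has absolute value at least $D^r/r\ge(D/2)^\ell$. That minor has the required form.

\textit{Step 2: Many separated distributions.} For $v\in[-1,1]^\ell$, let $P_v$ put mass $(1+hv_j)/(4\ell)$ at $y_j$ for $j\ge1$, and the remaining mass at $y_0$. Let $P_*$ be the distribution with $v=0$. Then $g_v(y_j)=hv_j$ and $g_v(y_0)=-h\sum_jv_j/(3\ell)$. Hence $P_*(g_v^2)\le h^2/4+h^2/12=h^2/3$. Also,
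$$\|P_v-P_{v'}\|\ge\frac h{4\ell}\,\|M(v-v')\|_\infty .$$

Let $t=D\ell/(28L)$. Let $\mathcal V$ be a maximal subset of the cube whose distinct points satisfy $\|M(v-v')\|_\infty>t$. The corresponding distributions are more than $ht/(4\ell)=\epsilon_0$ apart. By maximality, the cubes of side $2t$ centered at the points $Mv$, for $v\in\mathcal V$, cover $M[-1,1]^\ell$. Comparing volumes,
$$|\mathcal V|\ge\frac{|\det M|}{t^\ell}\ge\Big(\frac{14L}\ell\Big)^\ell>\Big(\frac{5eL}\ell\Big)^\ell\ge\binom{4L+\ell}\ell .$$

\textit{Step 3: Two mixtures.} The last quantity is the dimension of the space of polynomials of degree at most $4L$ in $\ell$ variables. So some nonzero signed measure on $\mathcal V$ annihilates all these polynomials. It annihilates constants, so its positive and negative parts have equal mass. Normalize the two parts and map $v$ to $P_v$. This gives laws $\Pi_0$ and $\Pi_1$ on disjoint subsets of $\{P_v:v\in\mathcal V\}$. Lemma~\ref{lem:moments} proves the first claim.

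Under $\Pi_1$, a set satisfying \eqref{eq:valid} meets the support of $\Pi_1$ with probability at least $1-\alpha$. Under $\Pi_0$, the same event has probability at least $1-\alpha-1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
For $v\in[0,1]$, let $g_v=hv(1_A-1/2)$. Lemma~\ref{lem:moments} applies to this family, and $s(P_v)=hv/4$. Let $w=1/(16L)$. Let $\phi$ equal $0$ on $[0,1/2]$, equal $1$ on $[1/2+w,1]$, and be linear in between.

Every polynomial $f$ of degree at most $4L$ is at uniform distance at least $1/4$ from $\phi$ on $[0,1]$. Otherwise, we would have $|f-1/2|\le3/4$ on $[0,1]$ and $f(1/2+w)-f(1/2)>1/2$. But Bernstein's inequality for polynomials would give $|f'(x)|\le3L/\sqrt{x(1-x)}\le8L$ on $[1/2,1/2+w]$, a contradiction.

By the Hahn--Banach and Riesz theorems, there are probability measures $\mu_0,\mu_1$ on $[0,1]$ with equal moments up to order $4L$ and $\int\phi\,d(\mu_1-\mu_0)\ge1/2$. Now
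$$\int\phi\,d\mu_i=\frac1w\int_{1/2}^{1/2+w}\mu_i(v>x)\,dx .$$
Replacing $\mu_1(v>x)$ by $\mu_1(v>x+w/4)$ lowers the right-hand side by at most $1/4$. So some $x\in[1/2,1/2+w]$ satisfies $\mu_1(v>x+w/4)-\mu_0(v>x)\ge1/4$.

Let $a=15\alpha/16-(\alpha/2)\mu_0(v>x)\in[0,\alpha]$. Under $\Pi_i$, draw $v$ from $\mu_i$ with probability $\alpha/2$, set $v=1$ with probability $a$, and set $v=0$ otherwise. The moments still match, and
$$\Pi_0(v>x)=15\alpha/16,\qquad\Pi_1(v>x+w/4)\ge17\alpha/16 .$$
Validity under $\Pi_1$ forces $\hat T>h(x+w/4)/4$ with probability at least $1/17$. By Lemma~\ref{lem:moments}, this event has probability at least $1/17-1/k$ under $\Pi_0$. Under $\Pi_0$ we also have $q(1-15\alpha/16)\le hx/4$. The difference between the two thresholds is $hw/16=1/(256\sqrt{nL})$.
\end{proof}

The remaining results, \textbf{Theorems~\ref{thm:main}, \ref{thm:ident}, and~\ref{thm:obs}}, follow by choosing parameters.

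\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:pool} with $\eta=\delta/4$. Since $e^{L/5}\le(ek)^{1/5}$, we have $2\zeta\le\delta/4$ for $k\ge k_0$. The excess radius is then at most $2\epsilon$ for every score.

For the lower bound, let $s(Q)$ be the distance from $Q$ to the support of the law $\Pi_0$ in Theorem~\ref{thm:lower}. Under $\Pi_0$, all quantiles of the score are zero. Yet a valid threshold exceeds $\epsilon_0$ with probability at least $1-\alpha-1/k$, which is larger than $\delta$ for $k\ge3$. Thus $R(n,k)\ge\epsilon_0$. Theorem~\ref{thm:known} converts the two bounds into \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Any two distributions are within distance $1$. After adding a constant, we may therefore assume that $s$ maps distributions into $[0,1]$. Truncating $s$ to $[0,1]$ on the rest of $\ell^\infty(\cA)$ keeps it Lipschitz. Apply Theorem~\ref{thm:signed} with $L=n$ and $\eta=1/(2n)$, and let
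$$\hat s=\int s\,d\nu=\int_0^1\nu\{s>t\}\,dt .$$
This is a bounded statistic, and $|\E\hat s-s(P)|\le\epsilon+\eta$ for every $P$. If $\Pi$ and $\Pi'$ induce the same law on $n$ observations, then $\hat s$ has the same mean under both. Hence $\omega(n)\le2(\epsilon+\eta)$. This proves the upper bound and the statement about bias.

For the lower bound, apply Theorem~\ref{thm:lower} with $k\ge e^n$, and let $s$ be the distance to the support of $\Pi_0$.

Suppose now that the VC dimension is infinite. Repeat Steps 2 and~3 of the proof of Theorem~\ref{thm:lower} with $\ell=L=n$ and a shattered set $\{y_0,\ldots,y_n\}$. On this set $\|\cdot\|$ is the total variation distance, so $\|P_v-P_{v'}\|\ge\|v-v'\|_1/(8n)$. An $\ell_1$ ball of radius $t$ has volume $(2t)^n/n!\le(2et/n)^n$. For $t=n/(14e)$, a maximal $t$-separated subset of $[-1,1]^n$ therefore has at least $14^n>\binom{5n}n$ points. Step~3 gives two laws that induce the same law on $n$ observations and whose supports are at least $t/(8n)=1/(112e)$ apart.
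\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
The pairs $(W_j,P_j)$ are iid. Given these pairs, the last $n'$ observations on subject $j$ are iid from $P_j$. Theorem~\ref{thm:pool} therefore applies with $n'$ in place of $n$, and it gives the coverage.

As $\min\{n,k\}\to\infty$, we have $L\to\infty$, so $\eta\to0$ and $n'/n\to0$. Also $\zeta\to0$, because $L\le\lceil\log k\rceil$. By \eqref{eq:beta} and \eqref{eq:eps},
$$\epsilon\le\frac{C\,L^{1/2-\beta}\log^{5/2}(2L)}{\sqrt{n'L}}\le\frac{C\,L^{-\beta/2}\log^{5/2}(2L)}{\sqrt n}=o(n^{-1/2}).$$
None of $\eta$, $\zeta$, and $\epsilon$ depends on $\Pi$ or $Q_0$. The second part of Theorem~\ref{thm:pool} completes the proof.
\end{proof}

\end{document}
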